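# Federated Q-Learning without the Q-Table: Almost Optimal Regret with Memory Polylogarithmic in the Number of Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much memory is needed to learn a tabular episodic Markov decision process with $S$ states, $A$ actions and horizon $H$, when $M\ge1$ agents explore for $T$ steps each on average. Model-free algorithms are considered memory-efficient because they store a table of $O(SAH)$ numbers. We show that this table is unnecessary, even for almost optimal regret. Our algorithm, FedV-Ledger, holds $\tilde O(SH^2)$ bits on every machine. For $A\ge H$ its regret is $\tilde O(\sqrt{H^2SAMT}+H^6SA+MH^3SA)$, whose leading term matches the information bound, and its communication cost is polylogarithmic in $T$. It performs reference-advantage decomposition without storing any reference means, using instead the Bellman inequalities satisfied by its own past value functions. A deterministic simplification holds only $O(SH)$ words and loses a factor $\sqrt H$ in regret. Conversely, agents with at most $\frac16SH\log_2A$ bits suffer linear regret.

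## 1 Introduction

In federated reinforcement learning (FRL), several agents explore copies of an unknown Markov decision process (MDP) and pool what they learn through a server. Model-free methods are attractive here for the same reason as in single-agent RL: a transition model has $S^2AH$ entries, whereas a $Q$-function has $SAH$. A policy has only $SH$. This paper asks whether learning needs memory on the scale of the $Q$-function or of the policy. Related works are reviewed in Appendix B.

### 1.1 Memory in federated Q-learning: prior works and limitations

The regret of any algorithm is $\Omega(\sqrt{H^2SAMT})$ in the worst case (Jin et al., 2018; Domingues et al., 2021). We call regret *almost optimal* if it matches this bound up to logarithmic factors for large $T$.

For a single agent, Jin et al. (2018) came within $\sqrt H$ of the bound using $O(SAH)$ memory. Zhang et al. (2020) removed this factor by reference-advantage decomposition, and Li et al. (2021) reduced the lower-order term to $H^6SA$. The federated counterparts are FedQ-Bernstein (Zheng et al., 2024), FedQ-Advantage (Zheng et al., 2025) and FedQ-EarlySettled-LowCost (Zhang et al., 2025).

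Our starting point is an asymmetry in FedQ-Advantage. Its agents hold $O(SH)$ numbers, and only its server holds a table. That table appears essential. The factor $\sqrt H$ is gained by averaging a reference function over all past visits to each state-action-step triple, and keeping these averages takes $SAH$ counters. This leads to the following question.

<p align="center"><i>Can almost optimal regret be attained without remembering even one bit per action?</i></p>

### 1.2 Summary of our contributions

We show that it can. To our knowledge, the upper bounds below are new even for $M=1$.

- **Algorithmic design.** FedV-Ledger keeps a decreasing sequence of state value functions. Before lowering a value, it tests the actions one at a time and then discards their statistics. Each past value function certifies a Bellman inequality for every action, and these certificates serve as control variates in later tests. A short list of time stamps, the *ledger*, encodes all past value functions.

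- **Performance guarantees.** For $A\ge H$, FedV-Ledger has almost optimal regret with $\tilde O(SH^2)$ bits. Its simplification FedV-Sweep matches the leading regret term of FedQ-Bernstein with $\tilde O(SH)$ bits. With our lower bound, this determines the memory needed for $\sqrt T$ regret up to logarithmic factors. For almost optimal regret, a gap of $\tilde O(H)$ in memory remains.

- **Technical novelty.** Each action is tested $\tilde O(H)$ times, but we can afford only about as much as one accurate test per action. We give actions random levels so that a costly test is comparably likely to leave a better certificate. The value functions depend on these levels, and we handle this dependence by a union bound over ledgers. Thus the small memory is itself used in the regret proof.

**Table 1.** Leading regret term and largest memory of any machine, omitting logarithmic factors.

| Algorithm (reference) | Regret | Memory |
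|---|---|---|
| Fed-UCBVI (Labbi et al., 2025) | $\sqrt{H^2SAMT}$ | $S^2AH$ |
| FedQ-Bernstein (Zheng et al., 2024) | $\sqrt{H^3SAMT}$ | $SAH$ |
| FedQ-Advantage (Zheng et al., 2025) | $\sqrt{H^2SAMT}$ | $SAH$ |
| FedQ-EarlySettled-LowCost (Zhang et al., 2025) | $\sqrt{H^2SAMT}$ | $SAH$ |
| FedV-Sweep (**this work**) | $\sqrt{H^3SAMT}$ | $SH$ |
| FedV-Ledger, $A\ge H$ (**this work**) | $\sqrt{H^2SAMT}$ | $SH^2$ |
| Lower bound (**this work**) | any $o(MT)$ | $SH$ |

Section 2 formulates the problem, Section 3 gives the algorithms, and Section 4 states the guarantees. All proofs are in the appendices.

## 2 Background and problem formulation

### 2.1 Preliminaries

A *node* is a state-step pair $z=(s,h)$, and a *triple* is a pair $x=(z,a)$. Playing $x$ produces a reward $r\in[0,1]$ and a node $z'$ at the next step, drawn from an unknown joint law. We write $\mathbb P_xf$ for the expectation of $f(r,z')$ under this law. Value functions vanish at step $H+1$. The optimal values satisfy
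$$Q^\star(x)=\mathbb P_x(r+V^\star),\qquad V^\star(z)=\max_aQ^\star(z,a).$$
Let $\operatorname{gap}(x)=V^\star(z)-Q^\star(x)$, and let $\sigma^2(x)$ be the variance of $r+V^\star(z')$.

We call $V$ a *supersolution* if $V(z)\ge\mathbb P_x(r+V)$ for every $x=(z,a)$. By backward induction, a supersolution satisfies $V\ge V^\star$.

The notation $\tilde O$ hides powers of $\log(2SAHMT/p)$, where $p$ is the failure probability.

### 2.2 The federated RL framework

The $M$ agents play $U=MT/H$ episodes in total, where $U$ is known. They communicate with the server between episodes and may run at different speeds. Episodes are indexed by $t$ in the order in which they start. An adversary chooses each initial node $z_1^t$ based on the past. If episode $t$ uses policy $\pi_t$, then
$$\operatorname{Regret}(T)=\sum_{t=1}^U(V^\star-V^{\pi_t})(z_1^t).$$

The *memory* of a machine is the largest number of bits it ever holds, including workspace and random seeds. No reward table is provided.

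## 3 Algorithm design

### 3.1 Basic structure: common rounds and local sweeps

Communication divides the run into rounds. In round $k$ the algorithm uses a value function $V^k$, starting from $V^1(s,h)=H-h+1$. Each node $z$ organizes its own visits into four nested units.

- **Epochs.** Epoch lengths grow geometrically. The value function in the first round of an epoch is that epoch's reference function $V^{\rm ref}$.
- **Sweeps.** Sweep $i$ of an epoch tries to lower the value at $z$ to the target $v_i=V^{\rm ref}(z)-d_i$, where $(d_i)$ is a fixed increasing sequence.
- **Blocks.** In each sweep, every action has a level in $\{0,\dots,J\}$. The actions of level $j$ form block $j$. Blocks are processed in the order $J,J-1,\dots,0$, each in increasing order of actions.
- **Tests.** The action being processed is played at every visit to $z$ until it passes a test.

A block closes when all its actions have passed. An empty block closes as soon as it is reached. If block $j$ of sweep $i$ closes just before round $k$, its *stamp* is $k$, and we write $V^{(i,j)}=V^k$.

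The *ledger* lists the first round of every epoch and the stamp of every closed block, for all nodes. The value at $z$ changes only when block $0$ closes, and it then becomes the current target. Hence the ledger determines all past value functions.

### 3.2 Algorithm details

**Parameters.** Let $\bar H=c_1H$, where $c_1$ is a sufficiently large absolute integer constant. Set
$$\eta=2^{-\lceil\log_2(HU)\rceil},\qquad E=\lfloor\log_2U\rfloor+2,\qquad I=2+\lceil2\bar H\ln(H/\eta)\rceil,$$
$$J=\lceil\log_2I\rceil,\qquad N=SAHE,\qquad \iota=\lceil\ln(20NI^2U/p)\rceil .$$
Let $\lambda$ be the largest power of two satisfying
$$\lambda\le\min\left\{\frac1{(J+1)^2H\bar H},\ \sqrt{\frac{S(A+H)}{HU}}\right\}.\tag{1}$$
Put $d_0=0$ and $d_i=d_{i-1}+\eta\,(1+\lfloor d_{i-1}/(\eta\bar H)\rfloor)$, so that
$$\max\{\eta,\ d_{i-1}/\bar H\}\le d_i-d_{i-1}\le\eta+d_{i-1}/\bar H.\tag{2}$$
We round rewards down to multiples of $\eta$. This changes the regret by at most $HU\eta\le1$, so we analyze the rounded MDP.

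**Levels.** The server draws one seed for the pseudorandom generator specified in Appendix D.2. Each combination of triple, epoch and sweep is assigned $J$ output bits. Its level is the number of leading ones among them. Levels are recomputed from the seed when needed.

**Margins and certificates.** Suppose that node $z$ is testing action $a$ in sweep $i$. Let $j_1,\dots,j_i$ be the levels of $a$ in this epoch. Define the following functions of the outcome $(r,z')$:
$$\Delta=V^{\rm ref}(z)-r-V^{\rm ref}(z'),\qquad G_{i,j}[V]=v_i-r-V(z')-j\lambda\Delta^2.\tag{3}$$
The test aims to establish $\mathbb P_xG_{i,j_i}[V^k]\ge0$. Its *certificates* are
$$\Gamma_0=0,\qquad \Gamma_l=G_{l,j_l}[V^{(l,j_l)}]\quad(1\le l<i).$$
They can be evaluated from the ledger and the levels.

Round $k$ proceeds as follows.

**Step 1. Coordinated exploration.** The server broadcasts the ledger. For each node it also sends the action under test, that action's levels, and the number $n(z)$ of samples the test has received. The actions under test form the policy. At each visit, an agent computes
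$$Y^l=G_{i,j_i}[V^k]-\Gamma_l\qquad(0\le l<i)$$
at the observed outcome. It keeps the visit count and the sums of $Y^l$ and $(Y^l)^2$.

**Step 2. Event-triggered termination.** An agent stops after an episode in which its count at some node $z$ in this round reaches
$$\max\{1,\lfloor n(z)/(M\bar H)\rfloor\}.\tag{4}$$
With forced synchronization, the other agents then finish their current episodes and stop. Without it, the server waits for every agent to stop. Both options are taken from Zheng et al. (2025).

**Step 3. Tests.** The server adds the agents' sums to its own, one agent at a time. A test passes if $v_i\ge0$ and, for some $l$,
$$\sum Y^l>5\sqrt{\iota\sum(Y^l)^2}+64H\iota,\tag{5}$$
where the sums run over all samples of this test. The node then erases the sums and moves to its next action.

**Step 4. Updates of values.** Closed blocks are entered in the ledger. If block $0$ has closed at $z$, then $V^{k+1}(z)=v_i$ and sweep $i+1$ begins. Otherwise $V^{k+1}(z)=V^k(z)$.

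**Step 5. Epoch renewal.** An epoch ends once its number of visits is positive and at least the total for all earlier epochs of the node. Its unfinished sweep is abandoned, and a new epoch begins with reference $V^{k+1}$.

**FedV-Sweep** is the variant with $J=0$ that uses only $\Gamma_0$. It needs no ledger or seed. Each node stores its value, $d_{i-1}$, the action under test, three counters and two sums. The server broadcasts the values and targets directly.

### 3.3 Intuition behind the algorithm design

**Forgetting costs a factor $\sqrt H$.** Errors accumulate over $H$ steps, so values must fall in relative increments of about $1/H$. Every action is therefore tested about $H$ times per epoch. FedV-Sweep pays for each test from scratch.

**Certificates replace reference means.** For $l\ge1$, the reward and the reference part of the next value cancel in $Y^l$, leaving a statistic of small variance. FedQ-Advantage would restore the cancelled part from a stored mean. Here the inequality $\mathbb P_x\Gamma_l\ge0$ takes its place. If this inequality is nearly tight, it is almost as useful as the mean.

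**Random levels make certificates tight.** A costly test may fail to leave a better certificate, for instance when later values fall before its block closes. Had the action's level been one higher, it would have been tested earlier and against a stricter margin. We show that its certificate would then have improved. That level is at least half as likely, and the possible improvements are limited.

## 4 Performance guarantees

**Theorem 4.1 (Regret of FedV-Ledger).** Let $p\in(0,1)$. With or without forced synchronization, with probability at least $1-p$,
$$\operatorname{Regret}(T)\le\tilde O\left(\sqrt{H^2S(A+H)MT}+H^6SA+MH^3SA\right).$$

For $A\ge H$ this is almost optimal. If also $M=1$, it equals the bound of Li et al. (2021) up to logarithmic factors, including the lower-order term.

**Theorem 4.2 (Memory and communication of FedV-Ledger).** In every run, the server and each agent hold $\tilde O(SH^2)$ bits. The number of rounds is $O(f_MH^3SA\log^3(2MT))$, where $f_M=M$ with forced synchronization and $f_M=1$ without it. Each agent exchanges $\tilde O(SH^2)$ bits per round.

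For $A<H$, a $Q$-table already has fewer than $SH^2$ entries. For larger $A$, the largest memory in the system falls by a factor of $A/H$, up to logarithms. There are two costs relative to FedQ-Advantage: the communication bound is larger by $\tilde O(H^2)$, and the agents must hold a copy of the ledger.

**Theorem 4.3 (FedV-Sweep).** FedV-Sweep is deterministic, and each machine holds $O(SH)$ words of $O(\log(2SAHMT/p))$ bits. The bound on rounds in Theorem 4.2 holds, with $O(SH)$ words per agent per round. With probability at least $1-p$,
$$\operatorname{Regret}(T)\le\tilde O\left(\sqrt{H^3SAMT}+H^4SA+MH^3SA\right).$$

**Theorem 4.4 (Memory lower bound).** Let $A\ge2$. Suppose that each agent plays $T/H$ episodes, starts each with at most $\frac16SH\log_2A$ bits, and receives no information from others during an episode. It may also use its episode index and unlimited random bits. Then there is an MDP, with uniformly random initial states, on which $\mathbb E\operatorname{Regret}(T)\ge MT/4$.

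## 5 Conclusion

Almost optimal regret does not require a $Q$-table, in either single-agent or federated RL. Up to logarithmic factors, the space needed to write down one policy is necessary and sufficient for $\sqrt T$ regret, and $H$ times that space suffices for the minimax rate. We have not determined whether this last factor $H$ is necessary.

---

**Organization of the appendix.** Appendices A and B contain notation and related works. Appendix C collects basic facts. Appendices D to G prove Theorems 4.1 to 4.4 in order.

## A Notation table

| Symbol | Meaning |
|---|---|
| $z_h^t,\ x_h^t$ | node and triple at step $h$ of episode $t$ |
| $V_t$ | value function in force during episode $t$ |
| $\alpha_h$ | $\sum_t\big(V_t(z_h^t)-Q^\star(x_h^t)\big)$ |
| $\beta_h$ | $\sum_t(V_t-V^\star)(z_h^t)$, with $\beta_{H+1}=0$ |
| $D$ | $V^{\rm ref}(z)-Q^\star(x)$, for a given triple and epoch |
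| $\nu$ | $\mathbb P_x\Delta^2$, for a given triple and epoch |
| $B$ | $SHE\,(1+I(J+1))\lceil\log_2(U+2)\rceil=\tilde O(SH^2)$ |
| $C$ | an absolute constant, independent of $c_1$, that may change between lines |

## B Related works

**Memory-efficient RL.** The model-free algorithms in Section 1.1 store a table indexed by actions. Memory proportional to the number of state-action pairs is also the standard in recent work with a generative model (Zurek and Chen, 2026). Real-time dynamic programming keeps only decreasing optimistic state values, but it needs a known or estimated model (Barto et al., 1995; Efroni et al., 2019).

**Bandits with small memory.** Scanning arms and discarding their statistics is a known technique for bandits (Liau et al., 2018; Agarwal et al., 2022), and it is the closest precedent for our sweeps. There the arm means are fixed and logarithmically many scans suffice. Here the quantities being tested move as later values fall.

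**Variance reduction.** Monotone value updates with a reference function appear in Sidford et al. (2018). Their use for regret is due to Zhang et al. (2020). The $(1+1/H)$ error recursion comes from Jin et al. (2018), and the event trigger follows Zheng et al. (2024, 2025).

**Randomization.** Shifting a level by one resembles the stability argument for exponential perturbations in Kalai and Vempala (2005). Union bounds over short transcripts appear in Dwork et al. (2015) and, in RL, in Zhang et al. (2024). The use of Nisan's generator to save memory follows Indyk (2006).

## C Basic facts and concentration inequalities

**Lemma C.1.** The following hold in every run.

(a) $V^k$ is nonincreasing in $k$, and $0\le V^k(s,h)\le H-h+1$. Also $|Y^l|\le8H$.

(b) A node has at most $E$ epochs, and an epoch has at most $I$ sweeps. There are at most $NI$ tests, and the ledger fits in $B$ bits.

(c) A test that begins a round with $n$ samples receives at most $M+n/\bar H$ samples in that round.

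(d) If $L_e$ is the number of visits in epoch $e$ of a node and $L_0=0$, then $L_e\le4L_{e-1}+M$.

*Proof.* (a) Values change only to smaller nonnegative targets. By (2), $v_i\in[-2,H]$. Since $|\Delta|\le H$, (1) gives $j\lambda\Delta^2\le1$. Thus every $G_{i,j}$ is bounded by $4H$ in absolute value.

(b) The total visit count at least doubles with each completed epoch. A completed sweep has $d_i\le H$, while $d_i\ge\eta(1+1/\bar H)^{i-1}$. Each ledger entry is blank or lies in $\{1,\dots,U+1\}$.

(c) Sum (4) over the agents.

(d) Let $L$ be the number of visits before epoch $e$. The epoch has at most $L$ visits before its last round, so (c) gives $L_e\le2L+M$. Step 5 gives $L\le2L_{e-1}$. ∎

We use one standard martingale inequality. Let $X_t$ be adapted with $|X_t|\le R$, and let $\mathbb E_t$ denote expectation given the past. For $0<\theta\le1/R$ and $\tau>0$, with probability at least $1-e^{-\tau}$,
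$$\sum_{t\le n}(X_t-\mathbb E_tX_t)\le\theta\sum_{t\le n}\mathbb E_tX_t^2+\frac\tau\theta\qquad\text{for all }n.\tag{6}$$
This follows from $e^y\le1+y+y^2$ for $y\le1$ and Ville's inequality.

**Lemma C.2.** For every seed, the following hold together with probability at least $1-p/2$.

(a) Consider any test, any $l$, and any initial segment of the test's samples. With $\hat W=\sum(Y_t^l)^2$ and $W=\sum\mathbb E_t(Y_t^l)^2$,
$$\Big|\sum(Y_t^l-\mathbb E_tY_t^l)\Big|\le5\sqrt{\iota\hat W}+64H\iota,\qquad \hat W\le2W+128H^2\iota.$$

(b) For every $h$,
$$\sum_t\mathbb P_{x_h^t}(V_t-V^\star)_+\le\Big(1+\frac1H\Big)\sum_t(V_t-V^\star)_+(z_{h+1}^t)+4H^2\iota.$$

(c) $\operatorname{Regret}(T)\le2\sum_{t,h}\operatorname{gap}(x_h^t)+4H^2\iota$.

(d) $\sum_{t,h}\sigma^2(x_h^t)\le9H^2U+2H^3\iota$.

*Proof.* We apply (6) with $\tau=\iota$ throughout.

(a) Fix the triple, epoch, sweep and $l$. Set $Y_t^l=0$ in episodes that give this test no sample, and let $R=8H$. Apply (6) to $\pm Y_t^l$ with $\theta=2^{-q}/R$ for integers $0\le q\le\log_2U$. Since $W\le UR^2$, the best choice bounds the deviation by $3\sqrt{\iota W}+2R\iota$. Applying (6) to $\pm(Y_t^l)^2$ with $\theta=1/(2R^2)$ gives $|\hat W-W|\le W/2+2R^2\iota$. Both claims follow.

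(b) Take $X_t=-(V_t-V^\star)_+(z_{h+1}^t)$ and $\theta=1/(H(H+1))$.

(c) Given the past and the initial node, the mean of $\sum_h\operatorname{gap}(x_h^t)\in[0,H^2]$ is the regret of episode $t$. Apply (6) to its negative with $\theta=1/(2H^2)$.

(d) Within an episode, the martingale differences $\xi_h=r_h+V^\star(z_{h+1})-Q^\star(x_h)$ satisfy
$$\sum_h\xi_h=\sum_hr_h-V^\star(z_1)+\sum_h\operatorname{gap}(x_h).$$
The expected sum of gaps from any node onward is at most $H$. Expanding the square therefore gives $\mathbb E(\sum_h\operatorname{gap}(x_h))^2\le2H^2$. Hence $\mathbb E\sum_h\sigma^2(x_h)=\mathbb E(\sum_h\xi_h)^2\le6H^2$. Apply (6) to $\sum_h\sigma^2(x_h^t)$ with $\theta=1/(2H^3)$.

We used (6) at most $7NI^2U$ times, so the total failure probability is below $p/2$. ∎

**Lemma C.3.** On the event of Lemma C.2, every certificate satisfies $\mathbb P_x\Gamma_l\ge0$, every $V^k$ is a supersolution, and (5) implies $v_i\ge0$.

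*Proof.* We use induction on rounds. The function $V^1$ is a supersolution.

Suppose that (5) holds for some $l$ at the end of round $k$. By Lemma C.2(a), the conditional means of $Y^l$ have a positive sum. These means are nondecreasing in time because the values are nonincreasing. Hence
$$\mathbb P_xG_{i,j_i}[V^k]>\mathbb P_x\Gamma_l\ge0.$$
This implies $v_i\ge0$. The inequality persists for every later value function, so it holds for the certificate created when the block closes.

When the sweep ends, every action at $z$ thus satisfies $v_i\ge\mathbb P_x(r+V)$ for the current and all later $V$. Lowering the value at $z$ cannot violate the constraint at another node. ∎

## D Proof of Theorem 4.1

We assign a charge to each test, bound the test's cost by its charge, and then bound the total charge.

Fix a triple and an epoch with $\nu>0$. For each completed sweep $i$ and each $0\le j\le J$, define
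$$y_{i,j}=\frac{\mathbb P_xG_{i,j}[V^{(i,j)}]}{\lambda\nu}.$$
**These numbers depend only on the MDP and the ledger.** Given the levels $j_1,j_2,\dots$ of the action, put $m_i=\min_{1\le l<i}y_{l,j_l}$, with $m_1=\infty$. Define
$$\phi_i(j)=\frac{\mathbb I[m_i>1,\ y_{i,j}\le m_i-\frac12]}{\max\{1,y_{i,j}\}}\quad(0\le j\le J),\qquad\phi_i(J+1)=1.$$
In a completed sweep, the *charge* of the test is $f=\phi_i(j_i+1)$ if $\nu>0$, and $f=0$ if $\nu=0$. In an unfinished sweep it is $f=1$.

### D.1 The cost of one test

Consider a test of $x=(z,a)$ in sweep $i$, at level $j=j_i$. Let $n$ be its number of samples before the last round in which it is active. Let $\mu$ be the average of $\mathbb P_xG_{i,j}[V_t]$ over these samples, with $\mu=0$ if $n=0$. Set
$$\rho=\sqrt{\iota nH(D+\eta)}+H\iota.$$

**Lemma D.1.** On the event of Lemma C.2,
$$n\mu\le C\left(\lambda n\nu+\frac\iota\lambda\Big(f+\frac1I\Big)+I\rho\right).$$

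*Proof.* Assume $n\ge1$. Since $V^{\rm ref}$ is a supersolution, $\mathbb P_x(V^{\rm ref}-V^\star)\le D$. Since $0\le V^{\rm ref}-V^\star\le H$, this gives
$$\mathbb P_x(V^{\rm ref}-V^\star)^2\le HD.\tag{7}$$
Also $d_{i-1}=V^{\rm ref}(z)-V_t(z)\le D$, so (2) gives $d_i^2\le6H(D+\eta)$.

By (3),
$$Y^0=\Delta-d_i+(V^{\rm ref}-V_t)(z')-j\lambda\Delta^2,$$
$$Y^l=d_l-d_i+(V^{(l,j_l)}-V_t)(z')+(j_l-j)\lambda\Delta^2\qquad(l\ge1).$$
Both value differences lie between $0$ and $V^{\rm ref}-V^\star$. By (1), $\mathbb P_x(J\lambda\Delta^2)^2\le J^2\lambda^2H^2\nu\le\lambda\nu$. Therefore
$$\mathbb P_x(Y^0)^2\le C\big(\nu+H(D+\eta)\big),\qquad \mathbb P_x(Y^l)^2\le C\big(\lambda\nu+H(D+\eta)\big)\quad(l\ge1).$$

The test had not passed with these $n$ samples, so by Lemma C.3 inequality (5) failed for every $l$. Lemma C.2(a) with $l=0$ then gives
$$n\mu\le C\big(\sqrt{\iota n\nu}+\rho\big).\tag{8}$$
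This proves the lemma if $\nu=0$. If $\nu>0$ and $i\ge2$, the index $l$ attaining $m_i$ gives
$$n(\mu-\lambda\nu m_i)\le C\big(\sqrt{\iota\lambda n\nu}+\rho\big).\tag{9}$$

*Case 1: $f=1$.* Substitute $\sqrt{\iota n\nu}\le\lambda n\nu+\iota/\lambda$ in (8).

In the remaining cases, the sweep is completed and $j<J$. Write $y=y_{i,j+1}$. Block $j+1$ closed before the test began, so $V_t\le V^{(i,j+1)}$ throughout the test. By (3),
$$\mu\ge\lambda\nu(y+1).\tag{10}$$

*Case 2: $0<f<1$.* Here $f=1/y$, so (10) gives $\nu\le f\mu/\lambda$. Substituting in (8) and solving the quadratic inequality yields $n\mu\le C(\iota f/\lambda+\rho)$.

*Case 3: $f=0$ and $m_i\le1$.* Inequality (9) gives $n\mu\le C(\lambda n\nu+\rho)$.

*Case 4: $f=0$ and $y>m_i-\frac12$.* By (10), the left side of (9) is at least $\lambda n\nu/2$. Solving gives $\lambda n\nu\le C\rho$. Then (8) yields
$$n\mu\le C\big(\sqrt{\iota\rho/\lambda}+\rho\big)\le C\Big(\frac{\iota}{\lambda I}+I\rho\Big).\qquad∎$$

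### D.2 The total charge

We use the following theorem of Nisan (1992).

> For all $n,w\ge2$ and $\epsilon\in(0,1)$, there is a generator with $n$ output bits and seed length $O(\log n\cdot\log(nw/\epsilon))$ with the following property. Every read-once branching program of width $w$ that reads the bits in order has acceptance probabilities on the generator's output and on uniform bits differing by at most $\epsilon$. Each output bit is computable in space linear, and time polynomial, in the seed length.

The algorithm uses this generator with $n=NIJ$, $w=(2NI)^8$ and $\epsilon=e^{-B-\iota}$. The bits are ordered by triple, then epoch, then sweep. The seed has $\tilde O(SH^2)$ bits.

**Lemma D.2.** With probability at least $1-p/2$ over the seed, every possible run has total charge at most
$$C\big(N\ln(I+1)+B+\iota\big)=\tilde O\big(SH(A+H)\big).$$

*Proof.* Unfinished sweeps contribute at most $N$. For the completed sweeps, fix any ledger that occurs for some seed and some data. This fixes all the numbers $y_{i,j}$. We regard the total charge $F$ as a function of an arbitrary array of levels, whether or not that array could produce this ledger.

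*Step 1: improvements are limited.* For each triple and epoch with $\nu>0$, and any levels,
$$\sum_i\phi_i(j_i)\le1+2\ln(I+1).\tag{11}$$
To see this, list the values $y_{i,j_i}$ that give nonzero terms. Each is at least $1/2$ below its predecessor, and all but the last exceed $1$. The sum is therefore at most $1+\sum_{q=0}^{I-1}(1+q/2)^{-1}$.

*Step 2: uniform bits.* With uniform bits, the levels are independent. Level $j<J$ has probability $2^{-j-1}$, and level $J$ has probability $2^{-J}\le1/I$. Thus $\Pr(j)\le2\Pr(j+1)$ for $j<J$.

Reveal the levels in order. The function $\phi_i$ is determined before $j_i$ is revealed, so
$$\mathbb E_i\,\phi_i(j_i+1)\le2\,\mathbb E_i\,\phi_i(j_i)+1/I.$$
Let $\tau=B+\iota$. Apply (6) to $\phi_i(j_i+1)$ with $\theta=1$, and to $-\phi_i(j_i)$ with $\theta=1/2$, summing over all triples, epochs and completed sweeps. With probability at least $1-2e^{-\tau}$, (11) gives
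$$F\le8\sum\phi_i(j_i)+2N+17\tau\le\Theta:=N\big(10+16\ln(I+1)\big)+17\tau.$$

*Step 3: pseudorandom bits.* Round each charge up to a multiple of $1/I$, and call the total $F'$. Then $F\le F'\le F+N$.

A read-once branching program can compute $F'$. It remembers the running total, the index pair attaining the current minimum $m_i$, and the partly read level. Its width is at most $w$. Under the generator, therefore,
$$\Pr(F>\Theta+N)\le\Pr(F'>\Theta+N)\le3e^{-\tau}.$$

*Step 4: all ledgers.* There are at most $2^B$ ledgers, and $3\cdot2^Be^{-\tau}\le p/2$. Outside an event of this probability, the seed's levels satisfy the bound for every ledger at once, including the ledger that the run produces. ∎

### D.3 Summing over tests

We work on the events of Lemmas C.2 and D.2.

During a test, the quantity $g=V_t(z)-Q^\star(x)=v_{i-1}-Q^\star(x)$ is constant and lies in $[0,D]$. By (3),
$$ng=\sum_t\mathbb P_x(V_t-V^\star)+n\mu+n(d_i-d_{i-1})+nj\lambda\nu,\tag{12}$$
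where the sum is over the test's first $n$ samples. We bound the remaining ingredients as follows.

- If the test has $n^+$ samples in all, Lemma C.1(c) gives $n^+g\le ng+nD/\bar H+MH$.
- By (2), $d_i-d_{i-1}\le\eta+D/\bar H$.
- We have $\Delta=D+(Q^\star(x)-r-V^\star(z'))-(V^{\rm ref}-V^\star)(z')$. So (7) gives $\nu\le3\sigma^2(x)+6HD$, and (1) gives $(J+1)\lambda\nu\le3(J+1)\lambda\sigma^2(x)+6D/\bar H$.
- By the AM-GM inequality, $I\rho\le n(D+\eta)/\bar H+2I^2H\bar H\iota$.

Combining these with (12) and Lemma D.1 yields
$$n^+g\le\sum_t\mathbb P_x(V_t-V^\star)+C\left[\frac{nD}{\bar H}+n\eta+n(J+1)\lambda\sigma^2(x)+\frac\iota\lambda\Big(f+\frac1I\Big)+I^2H\bar H\iota+MH\right].\tag{13}$$

We sum (13) over all tests at step $h$. The left sides sum to $\alpha_h$. Since $V_t\ge V^\star$, Lemma C.2(b) bounds the sum of the first terms on the right by $(1+1/H)\beta_{h+1}+4H^2\iota$.

Next, $D=(V^{\rm ref}-V^\star)(z)+\operatorname{gap}(x)$. At every visit in the preceding epoch, $V_t(z)\ge V^{\rm ref}(z)$. Lemma C.1(d) and the identity $\sum_t\operatorname{gap}(x_h^t)=\alpha_h-\beta_h$ therefore give
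$$\sum nD\le4\beta_h+SEMH+(\alpha_h-\beta_h)\le4\alpha_h+SEMH.$$

Let $F_h$ be the total charge at step $h$, and put
$$\Xi_h=(J+1)\lambda\sum_t\sigma^2(x_h^t)+\frac\iota\lambda(F_h+SAE)+SAEI\,(I^2H\bar H\iota+MH)+\eta U.$$
We have shown that $\alpha_h\le(1+1/H)\beta_{h+1}+C\alpha_h/\bar H+C\Xi_h$. Choose $c_1\ge2C$ for this constant $C$. Then
$$\alpha_h\le(1+3/H)\beta_{h+1}+C\Xi_h.\tag{14}$$
Since $0\le\beta_h\le\alpha_h$, iterating (14) gives $\max_h\beta_h\le C\sum_h\Xi_h$. Summing (14) over $h$ then gives
$$\sum_{t,h}\operatorname{gap}(x_h^t)=\sum_h(\alpha_h-\beta_h)\le3\max_h\beta_h+C\sum_h\Xi_h\le C\sum_h\Xi_h.$$

Finally, Lemma C.2(c,d), Lemma D.2 and $I=\tilde O(H)$ imply
$$\operatorname{Regret}(T)\le\tilde O\left(\lambda H^2U+\frac{SH(A+H)}\lambda+H^6SA+MH^3SA\right).$$
By the choice of $\lambda$ in (1), the first two terms are $\tilde O(\sqrt{H^3S(A+H)U}+H^4SA)$. Substituting $U=MT/H$ proves Theorem 4.1. ∎

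## E Proof of Theorem 4.2

**Memory.** The ledger and the seed take $\tilde O(SH^2)$ bits. Each node also needs at most $2I$ sums, $I$ levels and a constant number of counters. Every sum is a multiple of $(\lambda\eta^2)^2$ with absolute value at most $64H^2U$, so it is stored exactly in logarithmically many bits. Past values are recovered by replaying a node's ledger entries, and (5) is decided by squaring. Every message consists of part of these data.

**Rounds.** Call it a *hit* when an agent reaches the threshold (4) at a node. This threshold is at least $(n(z)+M\bar H)/(3M\bar H)$. If a test receives $q\le M$ hits in a round, then $n(z)+M\bar H$ grows by a factor of at least
$$1+\frac q{3M\bar H}\ge\exp\Big(\frac q{6M\bar H}\Big).$$
Each test therefore receives at most $6M\bar H\ln(1+U)$ hits.

There are at most $NI$ tests, and every round except the last contains at least $M/f_M$ hits. The number of rounds is thus at most
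$$1+6f_M\bar HNI\ln(1+U)=O\big(f_MH^3SA\log^3(2MT)\big).\qquad∎$$

## F Proof of Theorem 4.3

The memory and message sizes follow from Section 3.2. Appendix C and the count of rounds in Appendix E apply unchanged with $J=0$.

The parameter $\lambda$ and the function $\Delta$ now appear only in the analysis. Take $\lambda=\min\{1/(H\bar H),\sqrt{SA/U}\}$. Inequality (8) used only $\Gamma_0$, so every test satisfies
$$n\mu\le C(\lambda n\nu+\iota/\lambda+\rho),\qquad \rho\le n(D+\eta)/\bar H+2H\bar H\iota.$$
Thus (13) holds with $f=1$ and with $H\bar H\iota$ in place of $I^2H\bar H\iota$. There are $\tilde O(H^2SA)$ tests, so the argument of Appendix D.3 gives
$$\operatorname{Regret}(T)\le\tilde O\left(\lambda H^2U+\frac{H^2SA}\lambda+H^4SA+MH^3SA\right).$$
Substituting $\lambda$ and $U=MT/H$ completes the proof. ∎

## G Proof of Theorem 4.4

Draw independent uniform actions $\omega_z$, one for each node. Let the reward be $\mathbb I[a=\omega_z]$, and let all states be independent and uniform. The optimal value is $H$.

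Fix an agent and one of its episodes. Let $Z$ be its memory at the start of the episode. We condition throughout on all random bits of the algorithm, which are independent of $\omega$. Writing $\mathcal I$ for mutual information in nats, we have $\mathcal I(\omega;Z)\le\frac16SH\ln A$.

Let $q_z$ be the probability that the agent plays $\omega_z$, given that it is at $z=(s,h)$. Its action is determined by $Z$, the earlier states of the episode, and the coordinates $\omega_{<h}$ of earlier steps. Those states are independent of $(\omega,Z)$. The data-processing inequality therefore gives
$$\operatorname{kl}(q_z,1/A)\le\mathcal I(\omega_z;Z\mid\omega_{<h}),$$
where $\operatorname{kl}$ is the binary relative entropy.

By independence of the coordinates and the chain rule, the right sides sum to at most $\mathcal I(\omega;Z)$. By convexity, the average $\bar q$ of the $q_z$ satisfies $\operatorname{kl}(\bar q,1/A)\le\frac16\ln A$.

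On the other hand, $\operatorname{kl}(3/4,1/A)>\frac16\ln A$. For $A=2$ the left side exceeds $0.13$, and for $A\ge3$ it exceeds $\frac34\ln A-0.57$. Hence $\bar q<3/4$, and the expected regret of the episode is $H(1-\bar q)>H/4$.

Summing over all $MT/H$ episodes bounds the regret averaged over $\omega$ from below by $MT/4$. Some $\omega$ attains this average. ∎
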